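# Almost Periodic Turnpikes for Convex Problems with Time Delay and without Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted optimal control of a differential inclusion with delay, possibly unbounded, whose right-hand side is bounded and has a closed convex graph. The state lies in a compact convex set, every history can be continued, and one trajectory stays away from the boundary. No controllability, Slater or dissipativity condition is imposed. If the influence of the past is integrable (finite mean delay), then for every strictly concave utility all nearly optimal trajectories follow one Besicovitch almost periodic function, except for a vanishing fraction of the time. No weaker bound on the memory suffices. The group generated by the possible frequencies is determined exactly by a finite-dimensional test of Hautus type. For bounded delay its generators are real zeros of an entire function. Infinitely many independent frequencies can occur already in dimension two.

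## 1. Introduction

We consider the problem

$$\dot x(t)\in a(x_t),\quad x(t)\in\Omega,\quad x_0=\varphi^0, \tag{1}$$

$$\text{Maximize: } J_T(x)=\int_0^T u(x(t))\,dt. \tag{2}$$

Here $x_t(s)=x(t+s)$, $s\le0$, is the history of the state, and $\Omega\subset\mathbb R^n$ is compact and convex. The mapping $a$ has convex graph, and $u$ is continuous and concave. We ask what convexity itself implies about optimal trajectories when $T$ is large.

For systems without delay, Mammadov [9] showed that optimal trajectories spend a bounded time outside any neighborhood of the best stationary point $x^*$. His aim was to free convex problems from additional hypotheses, but two substantial ones remain. Assumption A1 of [9] requires that the utility of $x^*$ can be earned from the given initial point up to a bounded loss. Assumption A4 is a Slater condition, which produces a supporting price. The same paper singles out delay systems with integral functionals as an important direction. The delay theorem in [10] concerns a terminal functional.

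Reachability and supporting prices also underlie the classical theory [3] and its extension to delays [2]. Controllability and dissipativity play the same roles in recent work; see the survey [16]. Stabilizability has been relaxed for linear equations without delay or constraints by Pighin and Sakamoto [11] and by Sun and Yuan [15]. The latter describe the initial states that have a stationary turnpike. Leizarowitz [5] identified harmonic solutions as the obstacle to convergence in convex inclusions without delay. Renault [13] and Quincampoix and Renault [12] obtained limit values without controllability, under precompactness or nonexpansivity conditions.

We remove both A1 and A4 and allow delays. In return we assume strict concavity of $u$, whereas [9] shares strictness between $a$ and $u$. The point $x^*$ may now be out of reach, and decisions may be irreversible. Under Assumptions B1–B3 below we prove the following.

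- A turnpike always exists, and it is almost periodic (Theorem 3.1).
- Its frequencies are generated by the *rigid* frequencies of $a$, and each rigid frequency occurs for some data (Theorem 3.2).
- Integrability of the memory is the exact threshold for the existence statement (Theorem 3.3).
- With delay at most $\tau$, rigid frequencies have density at most $n\tau/2\pi$ (Theorem 3.5). The turnpike need not be quasi-periodic (Example 3.6).

The time spent away from the turnpike is $o(T)$. In this generality it need not be bounded (Example 3.8). It is bounded if A1 and A4 are added (Theorem 3.7).

Several ingredients have known sources. Lemma 4.2 uses the convex combination argument of Robinson [14]. Lemma 4.4 follows the proof of the cancellation law of Lieb and Yngvason [8]. Switching between nearby trajectories to obtain a limit value is in the spirit of [12, 13]. The passage from mean equicontinuity to discrete spectrum is familiar in ergodic theory [7], as is the summable variation condition [17] on which B3 is modelled.

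## 2. Definitions and Main Assumptions

The set $\Omega$ has nonempty interior and diameter $\Delta$. We write $\Omega_r$ for the set of centers of closed balls of radius $r$ contained in $\Omega$. The space of histories $\mathcal H=C((-\infty,0];\Omega)$ carries the topology of locally uniform convergence. Throughout, the sets $a(\varphi)$, $\varphi\in\mathcal H$, are nonempty and lie in the ball of radius $L$ about the origin, and the graph of $a$ is closed and convex.

A *path* is a continuous function $x:\mathbb R\to\Omega$. If it is locally absolutely continuous on an interval $I$, its *defect* there is

$$D(x,I)=\int_I\operatorname{dist}(\dot x(t),a(x_t))\,dt.$$

A path with $D(x,I)=0$ is a *solution* on $I$, and a *complete solution* if $I=\mathbb R$. Constant complete solutions are *stationary points*. A *trajectory* is a solution on $[0,\infty)$ with $x_0=\varphi^0$.

**Assumption B1.** *Every history is the initial history of a solution on $[0,\infty)$.*

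**Assumption B2.** *There are $r>0$ and a trajectory $\tilde x$ with $\tilde x(t)\in\Omega_r$ for all $t\in\mathbb R$.*

The influence of the past is measured by the nonincreasing function

$$m(s)=\sup\{\operatorname{dist}(\xi,a(\psi)):\ \xi\in a(\varphi),\ \varphi=\psi\text{ on }[-s,0]\},\qquad m(\infty)=0.$$

**Assumption B3.** $\int_0^\infty m(s)\,ds<\infty$.

Bounded delays satisfy B3. So does any mapping that is a Lipschitz function of $\varphi(0)$ and $\int\varphi(-s)\,\nu(ds)$, where $\nu$ is a probability measure with finite mean.

By B1, solutions on $[0,T]$ extend to $[0,\infty)$. The optimal value $J_T^*$ is therefore the supremum of $J_T$ over trajectories. Put

$$\underline J(x)=\liminf_{T\to\infty}\frac{J_T(x)}T,\qquad \|f\|=\limsup_{T\to\infty}\frac1T\int_0^T|f(t)|\,dt.$$

A function is *almost periodic* (in the sense of Besicovitch) if it is a $\|\cdot\|$-limit of trigonometric polynomials. We denote by $\mathcal P$ the set of complete solutions that are trigonometric polynomials.

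**Definition 2.1.** A measurable function $\bar x:[0,\infty)\to\Omega$ is a *turnpike* if for every $\varepsilon>0$ there are $\eta>0$ and $T_0$ such that

$$\int_0^T|x(t)-\bar x(t)|\,dt\le\varepsilon T$$

whenever $T\ge T_0$ and the trajectory $x$ satisfies $J_T(x)\ge J_T^*-\eta T$.

Any two turnpikes are at $\|\cdot\|$-distance zero, and we identify them.

For $\omega>0$, $c\in\mathbb R^n$ and $b\in\mathbb C^n$, consider the harmonic

$$H_{\omega,c,b}(t)=c+\operatorname{Re}(be^{i\omega t}).$$

Let $d(\omega,c,b)$ be its defect over one period divided by the period. We set $d=\infty$ if the harmonic leaves $\Omega$.

**Definition 2.2.** Let $E_\omega$ be the complex span of all $b$ such that $d(\omega,c,b)=0$ for some $c$. Let $F_\omega$ be the complex span of all limits $b=\lim b_j$ such that, for some $c_j$ and $\omega_j$,

$$\omega_j\to\omega,\quad \omega_j\ne\omega,\quad d(\omega_j,c_j,b_j)=o(|\omega_j-\omega|). \tag{3}$$

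The frequency $\omega$ is *rigid* if $F_\omega\ne E_\omega$. The set of rigid frequencies is denoted by $\Lambda$.

Lemma 4.1(a) gives $F_\omega\subset E_\omega$. Rigidity thus means that some oscillation cannot be detuned without a defect of first order. The set $\Lambda$ does not depend on $u$ or $\varphi^0$. The linear prototype is the Hautus test [4]: the dimension of $\{b:(i\omega-A)b\in\operatorname{Im}B\}$ jumps exactly when $i\omega$ is an uncontrollable eigenvalue.

**Remark 2.3.** The standing assumption of [9], where there is no delay, is that all trajectories remain in a compact set $\Omega'\subset\operatorname{int}\Omega$. This case reduces to B1 and B2.

Indeed, let $V$ be the compact convex set of initial points of solutions on $[0,\infty)$. It contains every reachable point $\xi$. Let $y$ be a solution on $[0,\infty)$, and let $z$ be a local solution starting at $\xi+\varepsilon(\xi-y(0))$. Then $(z+\varepsilon y)/(1+\varepsilon)$ starts at $\xi$, so it stays in $\Omega'$. Hence $z$ stays within $\varepsilon\Delta$ of $\Omega'$ and, for a small fixed $\varepsilon$, continues forever. Thus $\xi+\varepsilon(\xi-V)\subset V$, and reachable points keep a fixed distance from the relative boundary of $V$. It remains to replace $\Omega$ by $V$ and to work in the affine hull of $V$.

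## 3. Main results

**Theorem 3.1.** *Let B1–B3 hold.*

1) *The limit $v=\lim_{T\to\infty}J_T^*/T$ exists and equals the supremum of $\underline J$ over trajectories.*

2) *If $u$ is strictly concave, there is a turnpike. It is a $\|\cdot\|$-limit of elements of $\mathcal P$, and hence almost periodic.*

**Theorem 3.2.** *Let B1–B3 hold.*

1) *For every strictly concave $u$, the turnpike is a $\|\cdot\|$-limit of elements of $\mathcal P$ whose frequencies lie in the additive group $\langle\Lambda\rangle$ generated by $\Lambda$.*

2) *For every $\omega\in\Lambda$ there are an initial history satisfying B2 and a strictly concave quadratic $u$ whose turnpike has a nonzero Fourier coefficient at $\omega$.*

*In particular, the turnpike is a stationary point for all strictly concave $u$ and all initial histories satisfying B2 if and only if $\Lambda=\emptyset$.*

**Theorem 3.3.** *Let $K:[0,\infty)\to(0,\infty)$ be nonincreasing, tend to zero and have infinite integral. There is a problem with $n=2$, $m\le K$, constant initial history and strictly concave $u$ that satisfies B1 and B2, but has neither a limit value nor an almost periodic turnpike.*

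The next example shows that $\Lambda$ is not determined by the exact periodic solutions.

**Example 3.4.** Let $x=(p,q)\in\mathbb C\times\mathbb R$, $\Omega=\{|p|\le1,\ 0\le q\le1\}$, $\gamma\ge1$, and

$$-1\le\dot q\le-|\dot p-ip|^\gamma.$$

For every $\gamma$, the periodic solutions are $(\beta e^{it},\text{const})$. If $\gamma>1$, the path $(\beta e^{i\omega t},\text{const})$ has mean defect at most $|\omega-1|^\gamma$ for $\omega$ near $1$, so $\Lambda=\emptyset$. If $\gamma=1$, every harmonic has mean defect at least $|\omega-1||\beta|/\sqrt2$, where $\beta$ is the coefficient of $e^{i\omega t}$ in $p$. So $\Lambda=\{1\}$.

### 3.1. The delay is bounded

In this case a convex inclusion has a substitute for the characteristic equation of a linear system.

**Theorem 3.5.** *Let B1 and B2 hold, and let $m(\tau)=0$. Then $\Lambda$ is contained in the zero set of the Fourier transform of a nonzero distribution supported in an interval of length $n\tau$. Moreover,*

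$$\#(\Lambda\cap(0,R])\le\Big(\frac{n\tau}{2\pi}+o(1)\Big)R\quad\text{as }R\to\infty.$$

*If $\tau=0$, then $\#\Lambda\le n/2$.*

Without delay the turnpike therefore has at most $n/2$ independent frequencies. With delay there is no such bound.

**Example 3.6.** Let $\nu$ be the law of a sum of independent variables uniformly distributed on $[0,2\pi e^{-j}]$, $j\ge1$. It is supported in $[0,\tau]$ with $\tau=2\pi/(e-1)$. We denote Laplace transforms by a hat. The zeros of $\hat\nu$ are the numbers $ike^j$ with $k$ a nonzero integer, and they are simple because $e$ is transcendental.

Let $x=(p,q)$, $\Omega=\{|p|\le q\le1\}$, $u=2q-p^2-q^2$, and

$$|\dot p|\le1,\qquad -1\le\dot q\le\nu*q-q-|\nu*p|.$$

The graph is convex, and B1 holds because $\dot x=-x$ is always admissible. The numbers

$$C_j=\sup_{0<\lambda\le1}\frac{(1+\tau)\lambda}{|\hat\nu(\lambda+ie^j)|}$$

are finite. Choose $c_j>0$ with $\sum c_j(C_j+e^j)\le1/4$, and put $\bar p(t)=\sum c_j\cos(e^jt)$. Since $\nu*\bar p=0$, the path $\bar x=(\bar p,1/2)$ is a complete solution. Take $\varphi^0=\bar x_0$, so that B2 holds.

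For any trajectory put $w=p-\bar p$ and $\rho=1/2-q$. Both vanish for $t\le0$, and $|\nu*w|\le\dot\rho+\rho-\nu*\rho$. For $0<\lambda\le1$ this gives $\hat\rho(\lambda)\ge0$ and

$$|(\hat\nu\hat w)(\lambda+ie^j)|\le(\lambda+1-\hat\nu(\lambda))\hat\rho(\lambda)\le(1+\tau)\lambda\hat\rho(\lambda).$$

By concavity, $u(x)-u(\bar x)\le-2\bar pw-\rho$. Hence

$$\int_0^\infty e^{-\lambda t}\big(u(x)-u(\bar x)\big)\,dt\le\Big(2\sum c_jC_j-1\Big)\hat\rho(\lambda)\le0.$$

Multiplying by $\lambda$ and letting $\lambda\to0$, we get $\underline J(x)\le\underline J(\bar x)$. By Theorem 3.1, $\bar x$ is the turnpike. Its frequencies $e,e^2,e^3,\dots$ are rationally independent.

### 3.2. The Slater condition holds

With A1 and A4, the first two assertions of Theorem 3.3 of [9] extend to delay systems.

**Theorem 3.7.** *Let B1 and B3 hold, let $u$ be strictly concave, and let $0\in\operatorname{int}a(c)$ for some constant history $c$. Let $x^*$ maximize $u$ over the stationary points, and put $u^*=u(x^*)$. Then $J_T^*-u^*T$ is bounded above. If it is also bounded below, then for all $\xi\ge0$ and $\varepsilon>0$ the quantity*

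$$\operatorname{meas}\{t\in[0,T]:|x(t)-x^*|\ge\varepsilon\}$$

*is bounded uniformly over $T$ and over trajectories with $J_T(x)\ge J_T^*-\xi$.*

Under B1–B3 alone there is no such bound, even without delay.

**Example 3.8.** Let $x=(p,q,w)$, $\Omega=\{|p|\le1,\ p^2-2\le q\le1,\ 0\le w\le1\}$, $u=4q-|x|^2$, $\varphi^0\equiv(1/2,0,1/2)$, and

$$\dot p=-p,\qquad -1\le\dot q\le-\frac{p^2}{1+w},\qquad |\dot w|\le1.$$

Taking $\dot w=0$ and the largest $\dot q$ verifies B1 and B2. The largest possible value $\bar q$ of $q(\infty)$ is attained only with $w=w^+:=\min(1,1/2+t)$. One can follow $w^+$ for a long time and then lower $w$ to zero. Hence $v=4\bar q-\bar q^2$, and the turnpike is $(0,\bar q,0)$.

Now $q$ is nonincreasing in time and $u\le4q-q^2$. So every locally uniform limit of optimal trajectories, as $T\to\infty$, has $q\ge\bar q$ and thus $w=w^+$. The time that optimal trajectories spend in $\{w\ge1/2\}$ therefore tends to infinity.

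## 4. Preliminary results

Assumptions B1–B3 are in force in this section, although Lemma 4.1(a),(b) does not use them.

**Lemma 4.1.** (a) *The defect is convex and satisfies Jensen's inequality for averages of translates. If paths $x^j$ converge to $x$ locally uniformly, are equi-Lipschitz on a bounded interval $I$, and satisfy $D(x^j,I)\to0$, then $D(x,I)=0$.*

(b) *Let $\varphi,\psi\in\mathcal H$, where $\varphi$ takes values in $\Omega_{r'}$. If $|\psi-\varphi|\le\delta\le r'$ on $[-N,0]$, $0\le N\le\infty$, then every point of $a(\varphi)$ is within $2L\delta/r'+m(N)$ of $a(\psi)$.*

(c) *There is a stationary point $\tilde c\in\Omega_r$.*

**Proof.** (a) The function $(\varphi,\xi)\mapsto\operatorname{dist}(\xi,a(\varphi))$ is convex and lower semicontinuous, which gives the first claim. For the second, Mazur's lemma provides convex combinations of the tails of $(x^j)$ whose derivatives converge to $\dot x$ almost everywhere on $I$. Apply Fatou's lemma to them.

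(b) We may assume $\delta>0$. Let $g=\psi-\varphi$ on $[-N,0]$, extended by a constant to the left. Then

$$\varphi+g=(1-\delta/r')\varphi+(\delta/r')(\varphi+r'g/\delta),$$

and $\varphi+r'g/\delta\in\mathcal H$. By convexity, $a(\varphi)$ lies within $2L\delta/r'$ of $a(\varphi+g)$. That set lies within $m(N)$ of $a(\psi)$.

(c) The average $S^{-1}\int_S^{2S}\tilde x(\cdot+s)\,ds$ is a solution on $[-S,\infty)$ with values in $\Omega_r$ and Lipschitz constant at most $\Delta/S$. Let $S\to\infty$ along a subsequence. ∎

The next lemma takes the place of controllability. It shows that errors of small total size can be corrected uniformly in time.

**Lemma 4.2.** *There is a constant $C$ with the following properties. Every path $z$ with $z_0=\varphi^0$ and finite defect on $[0,\infty)$ is within uniform distance $CD(z,[0,\infty))$ of a trajectory. Every path $z$ with finite defect on $\mathbb R$ is within uniform distance $CD(z,\mathbb R)$ of a complete solution.*

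**Proof.** Let $I=[0,\infty)$. The proof for $I=\mathbb R$ is the same, with $\tilde c$ in place of $\tilde x$. Put $\ell=2L/r$ and $\rho=re^{-\ell}/2$.

First let $f$ be supported in $[k,k+1]\subset I$, with $\int|f|\le\rho$. We construct a path $w$, equal to $\tilde x$ up to time $k$, such that

$$\dot w(t)-f(t)\in a(w_t)\quad\text{a.e. on }I. \tag{4}$$

Consider the continuous functions $w$ on $(-\infty,k+1]$ that equal $\tilde x$ up to time $k$ and satisfy $|w(t)-\tilde x(t)|\le\rho e^{\ell(t-k)}$. They take values in $\Omega_{r/2}$. Map such a $w$ to the function given for $t\ge k$ by

$$\tilde x(k)+\int_k^t\big(f(s)+\operatorname{proj}_{a(w_s)}\dot{\tilde x}(s)\big)\,ds.$$

By Lemma 4.1(b), $a(w_s)$ is Hausdorff continuous in $(w,s)$, and the projection is within $\ell\rho e^{\ell(s-k)}$ of $\dot{\tilde x}(s)$. So we have a continuous compact map of a closed convex set into itself. Schauder's theorem gives a fixed point, and B1 continues it beyond $k+1$. This proves (4).

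Now let $0<D=D(z,I)<\infty$ and $g(t)=\dot z(t)-\operatorname{proj}_{a(z_t)}\dot z(t)$, so that $\int_I|g|=D$. The function $-\rho g/D$ is a countable convex combination of functions $f$ as above, with weights $D(z,[k,k+1])/D$. The same combination $w$ of the corresponding paths satisfies $\dot w+\rho g/D\in a(w_t)$. Also $\dot z-g\in a(z_t)$. The errors cancel in

$$x=\frac{\rho z+Dw}{\rho+D}.$$

Thus $x$ is a solution on $I$, with the required history when $I=[0,\infty)$, and $|x-z|\le\Delta D/\rho$. ∎

**Lemma 4.3.** (a) *For all $r',\eta>0$ there are $N,\delta>0$ with the following property. Let $x,y$ be paths in $\Omega_{r'}$ with*

$$|x-y|\le\delta\quad\text{on }[t_0-N,t_0+1]. \tag{5}$$

*Put $\chi(t)=\min(1,(t-t_0)_+)$. Let $z$ be any path equal to $(1-\chi)x+\chi y$ on $[t_0-N,t_1)$, where $t_0+1\le t_1\le\infty$. Then*

$$D(z,[t_0,t_1))\le\eta+D(x,[t_0,t_0+1])+D(y,[t_0,t_1)).$$

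(b) *For every $\varepsilon>0$ there are $N,\delta>0$ with the following property. Let $x$ be a trajectory, $t_0\ge0$, and let $y$ be a path satisfying (5) and $D(y,[t_0,\infty))\le\delta$. Then some trajectory is within $\varepsilon$ of $x$ before $t_0$ and within $\varepsilon$ of $y$ after $t_0$. The same holds for complete solutions in place of trajectories, with any $t_0$.*

**Proof.** (a) Compare $\operatorname{dist}(\dot z,a(z_t))$ with

$$(1-\chi)\operatorname{dist}(\dot x,a(x_t))+\chi\operatorname{dist}(\dot y,a(y_t)).$$

By Lemma 4.1(b) and convexity of $a(z_t)$, the excess is at most $\delta+2L\delta/r'+m(N)$. For $t\ge t_0+1$ it is also at most $m(t-t_0-1)$. So its integral is at most

$$(N+1)\big(\delta+2L\delta/r'+m(N)\big)+\int_N^\infty m(s)\,ds.$$

Since $m$ is monotone and integrable, $Nm(N)\to0$. Choose $N$ first and then $\delta$.

(b) Replace $x$ and $y$ by $(1-\lambda)x+\lambda\tilde x$ and $(1-\lambda)y+\lambda\tilde x$ with $\lambda$ small, using $\tilde c$ for complete solutions. Apply (a) with $r'=\lambda r$ and $z=(1-\chi)x+\chi y$. Then apply Lemma 4.2. ∎

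We call the operation in (b) *splicing* $x$ with $y$.

For $y,y'\in\mathcal P$ write $y\rightsquigarrow y'$ if, for every $\varepsilon>0$, some complete solution is within $\varepsilon$ of $y$ near $-\infty$ and within $\varepsilon$ of $y'$ near $+\infty$. This solution can be translated by a large common almost period of $y$ and $y'$. So closeness to $y$ may be required on any prescribed half-line $(-\infty,t]$, and splicing shows that the relation is transitive. It is also reflexive, and it is preserved by translations, convex combinations and uniform limits. Hence

$$\mathcal N=\{\lambda(w'-w):\ \lambda\ge0,\ w\rightsquigarrow w'\}$$

is a convex cone invariant under time translations.

**Lemma 4.4.** *If $y,y'\in\mathcal P$ and $y'-y\in\mathcal N$, then $y\rightsquigarrow y'$.*

**Proof.** Let $y'-y=\lambda(w'-w)$ with $w\rightsquigarrow w'$. For an integer $k\ge1$ put $\eta=\lambda/(k+\lambda)$ and

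$$z^j=(1-\eta)\Big(y+\frac jk(y'-y)\Big)+\eta w,\qquad 0\le j\le k.$$

Replacing $w$ by $w'$ turns $z^j$ into $z^{j+1}$. Hence $z^j\rightsquigarrow z^{j+1}$, and so $z^0\rightsquigarrow z^k$. As $k\to\infty$, these two functions tend uniformly to $y$ and $y'$. ∎

The last lemma says that an oscillation can be damped when it can be detuned, and conversely.

**Lemma 4.5.** (a) *If $b\in F_\omega$, then $\operatorname{Re}(be^{i\omega t})\in\mathcal N$.*

(b) *If $H_{\omega,c,b}$ is a complete solution and $H_{\omega,c,b}\rightsquigarrow c$, then $b\in F_\omega$.*

**Proof.** (a) Translations multiply $b$ by arbitrary complex numbers of modulus one, and $\mathcal N$ is a convex cone. So it suffices to treat $b=\lim b_j$ as in (3). We may assume $c_j\to c$. By Lemma 4.1(a), $H^\pm=H_{\omega,c,\pm b}$ are complete solutions.

Put $T_j=\pi/|\omega_j-\omega|$. Let $y^j$ equal $H_{\omega_j,c_j,-b_j}$ up to time $T_j+1$, and continue it by B1. By (3), $D(y^j,[0,\infty))\to0$. On windows of fixed length around $0$ we have $y^j-H^-\to0$, and on such windows around $T_j$ we have $y^j-H^+\to0$. Splice $H^-$ with $y^j$ at time $0$, and splice the result with $H^+$ at time $T_j$. The errors tend to zero as $j\to\infty$. Thus $H^-\rightsquigarrow H^+$, which proves (a).

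(b) Translation by half a period gives $\operatorname{Re}(be^{i\omega t})\in\mathcal N$. Lemma 4.4 then gives $H^-\rightsquigarrow H^+$, with $H^\pm$ as above. Replace all paths by their midpoints with $\tilde c$. This halves $b$ and lets us assume that the connecting solutions lie in $\Omega_{r/2}$.

Fix $\eta>0$, and take $N$ and $\delta\le\eta$ from Lemma 4.3(a) with $r'=r/2$. Let $z$ be a connecting solution with accuracy $\delta/2$. Let $T$ be a large odd multiple of $\pi/\omega$, so that $H^+(\cdot+T)=H^-$. Then $z(\cdot+T)$ and $z$ satisfy (5) with $t_0=-T/2$. Let $w$ be the $T$-periodic path equal to $(1-\chi)z(\cdot+T)+\chi z$ on $[-T/2,T/2]$. By Lemma 4.3(a), its defect over a period is at most $\eta$.

The number $\omega'=\omega+\pi/T$ is a multiple of $2\pi/T$. Therefore

$$\frac1T\int_0^T(1+\cos\omega's)\,w(\cdot+s)\,ds=H_{\omega',c',b'},\qquad b'=\frac1T\int_{-T/2}^{T/2}w(t)e^{-i\omega't}\,dt,$$

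where $c'$ is the mean of $w$. Jensen's inequality gives

$$d(\omega',c',b')\le\eta/T=\eta|\omega'-\omega|/\pi.$$

Outside a set whose measure is bounded independently of $T$, the path $w$ is within $\eta$ of $c+\operatorname{sign}(t)\operatorname{Re}(be^{i\omega t})$ on $[-T/2,T/2]$. Integration yields $|b'+ib/\pi|\le\eta+o(1)$ as $T\to\infty$. Letting $\eta\to0$, with $T$ large enough for each $\eta$, we obtain $-ib/\pi\in F_\omega$. ∎

## 5. Proof of Theorems

### 5.1. Proof of Theorem 3.1

**1. The limit value.** Put $v=\limsup J_T^*/T$. Let $Y$ be the set of all locally uniform limits of sequences $x^j(\cdot+t_j)$, where the $x^j$ are trajectories and $t_j\to\infty$. The forward translates of trajectories form a relatively compact family. So $Y$ is compact and translation invariant, and it consists of complete solutions.

Choose trajectories $x^j$ and $T_j\to\infty$ with $J_{T_j}(x^j)/T_j\to v$. A weak limit point of the measures $T_j^{-1}\int_0^{T_j}\delta_{x^j(\cdot+t)}\,dt$ is an invariant probability on $Y$ under which $u(y(0))$ has mean $v$. Some ergodic component $\kappa$ gives it mean at least $v$. By Birkhoff's theorem, $\kappa$-almost every $y$ is generic, meaning that the time averages of all continuous functions on $Y$ converge to their $\kappa$-means. In particular $\underline J(y)\ge v$.

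Fix such a $y$. By the definition of $Y$, for any $N$ and $\delta$ some translate $x(\cdot+t_0)$ of a trajectory is within $\delta$ of $y$ on $[-N,1]$. Splicing gives, for each $\varepsilon>0$, a time $t_0$ and a trajectory $x^\varepsilon$ with

$$|x^\varepsilon(t)-y(t-t_0)|\le\varepsilon\quad\text{for }t\ge t_0. \tag{6}$$

Since $u$ is uniformly continuous, $\underline J(x^\varepsilon)\to v$ as $\varepsilon\to0$. This proves assertion 1.

**2. The turnpike.** Let $u$ be strictly concave. For $0<\varepsilon\le\Delta$ put

$$\gamma_\varepsilon=\min\Big\{u\Big(\frac{\xi+\xi'}2\Big)-\frac{u(\xi)+u(\xi')}2:\ \xi,\xi'\in\Omega,\ |\xi-\xi'|\ge\varepsilon\Big\}>0.$$

The midpoint of two trajectories $x,x'$ is a trajectory. Hence $J_T(x),J_T(x')\ge J_T^*-\eta T$ implies

$$\frac1T\int_0^T|x-x'|\,dt\le\varepsilon+\Delta\eta/\gamma_\varepsilon. \tag{7}$$

We can therefore choose trajectories $x^j$ with $\underline J(x^j)\to v$, and times $0=T_0<T_1<\cdots$ tending to infinity, such that

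$$\int_0^T|x^{j+1}-x^j|\,dt\le2^{-j}T\quad\text{for }T\ge T_j.$$

Put $\bar x=x^j$ on $[T_{j-1},T_j)$. For $t\ge T_j$ we have

$$\bar x-x^j=\sum_{k\ge j}\mathbf 1_{[T_k,\infty)}(x^{k+1}-x^k),$$

so $\|\bar x-x^j\|\le2^{1-j}$. Applying (7) with $x'=x^j$ and $j$ large shows that $\bar x$ is a turnpike. In particular, for trajectories,

$$\underline J(x)\to v\quad\text{implies}\quad\|x-\bar x\|\to0. \tag{8}$$

**3. Almost periodicity.** Fix $\varepsilon$ and take $N,\delta$ from Lemma 4.3(b). Suppose that $y(\cdot+s)$ and $y(\cdot+s')$ are within $\delta/2$ on $[-N,1]$. Then one translate of one trajectory is within $\delta$ of both on this window. So (6) can be arranged for both with the same $t_0$. By (8), $\|y(\cdot+s)-y(\cdot+s')\|$ is bounded by a quantity that tends to zero with $\varepsilon$.

Since $Y$ is compact, the translates of $y$ are thus totally bounded for $\|\cdot\|$. Let $f_s(z)=z(s)$ for $z\in Y$. Because $y$ is generic,

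$$\|y(\cdot+s)-y(\cdot+s')\|=\int|f_s-f_{s'}|\,d\kappa.$$

So the bounded function $f_0$ has a relatively compact orbit under the unitary translation group on $L^2(\kappa;\mathbb C^n)$. Such a vector lies in the closed span of the eigenvectors.

Let $g_k\to f_0$ be finite sums of eigenfunctions. For almost every $y$, the function $t\mapsto g_k(y(\cdot+t))$ agrees almost everywhere with a trigonometric polynomial. By Birkhoff's theorem, its $\|\cdot\|$-distance to $y$ is $\int|f_0-g_k|\,d\kappa$. We may therefore take our generic $y$ to be almost periodic.

An almost periodic function is the $\|\cdot\|$-limit of its Bochner–Fejér polynomials [1]. These have the form

$$\lim_{S\to\infty}\frac1S\int_0^SQ(s)\,y(\cdot+s)\,ds,$$

where $Q$ is a nonnegative trigonometric polynomial of mean one. By Lemma 4.1(a) they belong to $\mathcal P$. Finally, (6) and (8) show that $\bar x$ is a $\|\cdot\|$-limit of translates of $y$. ∎

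### 5.2. Proof of Theorem 3.2

We use the following observation twice. Given $N$ and $\delta$, two $L$-Lipschitz functions on $[0,\infty)$ at sufficiently small $\|\cdot\|$-distance are within $\delta$ on some interval of length $N+1$.

**1.** Let $y=\sum b_\omega e^{i\omega t}\in\mathcal P$, and let $y'$ be the sum of the terms with $\omega\in\langle\Lambda\rangle$. We claim that

$$y'\in\mathcal P,\qquad \underline J(y')\ge\underline J(y),\qquad y\rightsquigarrow y'. \tag{9}$$

Let $G$ be the group generated by the frequencies of $y$. By Kronecker's theorem, for each character $\theta$ of $G$ the function $\sum\theta(\omega)b_\omega e^{i\omega t}$ is a uniform limit of translates of $y$. So it is a complete solution with the same mean utility. Its average over the characters trivial on $G\cap\langle\Lambda\rangle$ is $y'$. This gives the first two claims.

For $\omega>0$, averaging the translates $y(\cdot+s)$ with weight $1+\cos\omega s$ gives the complete solution $H_{\omega,b_0,b_\omega}$. Thus $b_\omega\in E_\omega$. For every deleted frequency, $E_\omega=F_\omega$. Lemma 4.5(a) gives $y'-y\in\mathcal N$, and Lemma 4.4 completes the proof of (9).

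Now fix $\varepsilon$ and take $N$ and $\delta\le\varepsilon$ from Lemma 4.3(b). Choose a trajectory $x$ and $y\in\mathcal P$ so close to $\bar x$ that $\|y-\bar x\|\le\varepsilon$ and $|x-y|\le\delta/2$ on some window $[t_0-N,t_0+1]$ with $t_0\ge N$. By (9), some complete solution is within $\delta/2$ of $y$ up to time $t_0+1$ and within $\varepsilon$ of $y'$ near $+\infty$. Splice $x$ with it. The resulting trajectory $x'$ satisfies $\|x'-y'\|\le2\varepsilon$.

As $\varepsilon\to0$ we have $\underline J(y)\to v$, so (9) gives $\underline J(x')\to v$. By (8), $\|y'-\bar x\|\to0$. This proves assertion 1. If $\Lambda=\emptyset$, each $y'$ is a stationary point, and so is the limit.

**2.** Let $\omega\in\Lambda$. There is a complete solution $H=H_{\omega,c,b}$ with $b\notin F_\omega$. After taking its midpoint with $\tilde c$, we may assume that it lies in $\Omega_{r/2}$. Take $\varphi^0=H|_{(-\infty,0]}$ and $u(\xi)=-|\xi-c|^2$. Then B2 holds, and all trajectories are complete solutions.

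Write $\langle f,g\rangle$ for the mean scalar product of bounded almost periodic functions. For $0\le\lambda\le1$, the function $(1-\lambda)\bar x+\lambda H$ is a $\|\cdot\|$-limit of trajectories. Its mean utility is therefore at most that of $\bar x$. Differentiating at $\lambda=0$ gives

$$\langle\bar x-c,\bar x-c\rangle\le\langle\bar x-c,H-c\rangle.$$

Suppose that the Fourier coefficient of $\bar x$ at $\omega$ vanishes. Then the right side is zero, so $\bar x=c$. Trajectories then come arbitrarily close to $c$ on arbitrarily long windows. The point $c$ is stationary, being the mean of $H$, and splicing gives $H\rightsquigarrow c$. By Lemma 4.5(b), $b\in F_\omega$, a contradiction. ∎

### 5.3. Proof of Theorem 3.3

Put $K_1(s)=K(s+)/2$. Its Laplace transform satisfies $\hat K_1(\lambda)\to\infty$ and $\lambda\hat K_1(\lambda)\to0$ as $\lambda\to0$. Starting from $t_0=0$, choose alternately $\lambda_j\downarrow0$ and $t_{j+1}\uparrow\infty$ so that

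$$\int_0^{t_j}K_1(s)\,ds+K_1(t_{j+1})/\lambda_j=o(\hat K_1(\lambda_j)).$$

On $[t_j,t_{j+1})$ put $K_2=K_1$ for even $j$, and $K_2=K_1(t_{j+1})$ for odd $j$. Then $K_2\le K_1$ is nonincreasing. The ratio $\hat K_2(\lambda_j)/\hat K_1(\lambda_j)$ tends to $1$ along even $j$ and to $0$ along odd $j$.

Define measures on $(0,\infty)$ by $\mu_i((s,\infty))=K_i(s)$. On $\Omega=[0,1]^2$, with $x=(p_1,p_2)$, consider

$$\dot p_i(t)=\int\big(p_i(t-s)-p_i(t)\big)\,\mu_i(ds)+p_{3-i}(t)-p_i(t),\qquad i=1,2.$$

The initial history is the constant $(c_1,c_2)=(3/4,1/4)$. The graph is closed and convex, and $m\le K$. By variation of constants, a solution whose history lies in a square $[\alpha,\beta]^2$ stays there. This gives B1 and B2.

The Abel means $A_i=\lambda\hat p_i(\lambda)$ of the unique trajectory satisfy

$$\lambda(1+\hat K_i)(A_i-c_i)=A_{3-i}-A_i.$$

Hence $A_2-A_1\to0$ as $\lambda\to0$, and $\sum_i(1+\hat K_i)(A_i-c_i)=0$. It follows that $A_1(\lambda_j)$ tends to $1/2$ along even $j$ and to $3/4$ along odd $j$.

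Take $u=p_1-|x|^2/10$. Since $0\le|x|^2/10\le1/5$, the Abel means of $u(x(t))$ do not converge. So $J_T^*/T$ does not converge either. An almost periodic turnpike would force it to converge to the mean of $u(\bar x)$. ∎

### 5.4. Proof of Theorem 3.5

Regard the graph of $a$ as a subset of $Z=C([-\tau,0];\mathbb C^n)\times\mathbb C^n$, and put

$$\Gamma(\omega)b=(be^{i\omega\,\cdot},\,i\omega b)\in Z.$$

Let $S$ be the set of $g\in Z$ for which there is $c\in\Omega$ such that $(c,0)+\operatorname{Re}(\zeta g)$ lies in the graph whenever $|\zeta|=1$. This set is invariant under conjugation and under multiplication by such $\zeta$. It contains $\Gamma(\omega)b$ whenever some $H_{\omega,c,b}$ is a complete solution.

The annihilator $S^\perp$ is spanned by real functionals $l$. For each of them, $l\Gamma(\omega)$ is a row vector of the form

$$\int_{-\tau}^0e^{i\omega s}\,\nu(ds)+i\omega q,$$

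with a real vector measure $\nu$ and a real vector $q$. Let $k\le n$ be the largest rank of this family of rows over real $\omega$. Choose $k$ rows and a $k\times k$ minor $\Phi(\omega)$ that is not identically zero, taking $\Phi=1$ if $k=0$. Then $\Phi$ is the Fourier transform of a real distribution supported in $[-n\tau,0]$.

We show that $\Phi(\omega)\ne0$ implies $\omega\notin\Lambda$. Let $H_{\omega,c,b}$ be a complete solution. For real $\omega'$ near $\omega$, the chosen rows span all the others. By Cramer's rule there is a smooth function $b(\omega')$ with $b(\omega)=b$ such that $S^\perp$ annihilates $\Gamma(\omega')b(\omega')$. By the Hahn–Banach theorem,

$$g=\frac{d}{d\omega'}\big[\Gamma(\omega')b(\omega')\big]\Big|_{\omega'=\omega}$$

lies in the closed span of $S$. Given $\eta>0$, choose a finite sum $g'=\sum\alpha_jg_j$ within $\eta$ of $g$, with $\alpha_j\ge0$ and $g_j\in S$.

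For small $\varepsilon>0$, form a convex combination of points of the graph. Give weight $1/3$ to $(c,0)+\operatorname{Re}(\zeta\Gamma(\omega)b)$ and weight $\varepsilon\alpha_j/3$ to the corresponding point for $g_j$. Give the remaining weight, which is at least $1/2$, to $(\tilde c,0)$. We obtain the point

$$(c_\varepsilon,0)+\tfrac13\operatorname{Re}\big(\zeta(\Gamma(\omega)b+\varepsilon g')\big)$$

of the graph. Its history lies in $\Omega_{r/2}$, and $c_\varepsilon$ does not depend on $\zeta$. It is within $\eta\varepsilon+O(\varepsilon^2)$ of

$$(c_\varepsilon,0)+\tfrac13\operatorname{Re}\big(\zeta\,\Gamma(\omega+\varepsilon)b(\omega+\varepsilon)\big).$$

Lemma 4.1(b), with $N=\tau$, gives

$$d\big(\omega+\varepsilon,c_\varepsilon,b(\omega+\varepsilon)/3\big)\le(1+4L/r)\,\eta\varepsilon+O(\varepsilon^2).$$

Since $\eta$ is arbitrary, $b\in F_\omega$. Thus $E_\omega=F_\omega$.

The real zeros of $\Phi$ are symmetric about the origin. If $\tau=0$, then $\Phi$ is a polynomial of degree at most $n$, so it has at most $n/2$ positive zeros. In general we use the Cartwright–Levinson theorem [6]: the Fourier transform of a nonzero distribution supported in an interval of length $h$ has at most $(h/\pi+o(1))R$ zeros in the disc of radius $R$. Taking $h=n\tau$ and using the symmetry gives the stated bound. ∎

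### 5.5. Proof of Theorem 3.7

Let $x$ be any solution on $[0,T]$, with any history and with $T$ large. Let $w$ be the $T$-periodic path that equals $x$ on $[1,T]$ and is affine on $[0,1]$. Its defect over a period is at most $C_0=\Delta+L+\int_0^\infty m$. By Jensen's inequality, its mean $\bar w$ satisfies $\operatorname{dist}(0,a(\bar w))\le C_0/T$.

Suppose that $a(c)$ contains the ball of radius $\rho$ about the origin, and put $\theta=C_0/(\rho T)$. Then $(1-\theta)\bar w+\theta c$ is stationary, so $u(\bar w)\le u^*+\theta\operatorname{osc}u$. By concavity,

$$J_T(x)\le Tu(\bar w)+\operatorname{osc}u\le u^*T+C_1,\qquad C_1=(1+C_0/\rho)\operatorname{osc}u. \tag{10}$$

This is the upper bound.

Now suppose that $J_T^*\ge u^*T-\beta$ and $J_T(x)\ge J_T^*-\xi$. Apply (10) to the solution $(x+x^*)/2$. With $\gamma_\varepsilon$ as in Section 5.1, this gives

$$\gamma_\varepsilon\operatorname{meas}\{t\in[0,T]:|x(t)-x^*|\ge\varepsilon\}\le C_1+(\beta+\xi)/2.$$

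For bounded $T$ both assertions are immediate. ∎
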